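\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\Extract}{\mathit{Extract}}
\newcommand{\Collect}{\mathit{Collect}}
\newcommand{\Approx}{\mathit{Approx}}

\title{\bf The Approximation Threshold for Vertex Cover on Dense $k$-Partite Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For fixed $k\ge3$ and any fixed system of minimum degree conditions, we determine the best polynomial time approximation ratio for Vertex Cover on dense $k$-partite $k$-uniform hypergraphs with given partition, assuming $P\ne NP$. For edge density $\eps\in(0,1)$ it is $k/(2+(k-2)\eps)$. The lower bound comes from proving a conjecture of Karpinski, Schmied and Viehmann. If the degree condition is imposed on all partite $\ell$-sets for some $1\le\ell<k$, our algorithm achieves a strictly smaller ratio than theirs, and this ratio is again optimal.
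\end{abstract}

\section{Introduction}
In a $k$-uniform hypergraph every edge is a set of $k$ vertices, and a vertex cover is a set of vertices that meets all edges. The \emph{Vertex Cover} problem asks for a smallest such set. The vertices of a maximal matching form a $k$-approximate solution.

Dinur et al.~\cite{DGKR05} showed that ratios below $k-1$ are NP-hard. Khot and Regev~\cite{KR08} excluded ratios below $k$ under the Unique Games Conjecture (UGC)~\cite{K02}, and Karthik and Minzer~\cite{KM26} removed this assumption for $k\ge4$. In 2026, OpenAI released a proof of the UGC~\cite{O26a}, and also a direct reduction from Label Cover that gives the threshold $2$ for graphs~\cite{O26b}.

For $k$-partite hypergraphs with given partition, Lov\'asz~\cite{L75} rounded the natural LP relaxation within a factor $k/2$. Aharoni, Holzman and Krivelevich~\cite{AHK96} found a matching integrality gap. Guruswami, Sachdeva and Saket~\cite{GSS15} proved NP-hardness of ratios below $k/2-1+1/(2k)$ for $k\ge4$. Using the framework of Kumar et al.~\cite{KMTV11}, they also proved UGC-hardness of ratios below $k/2$. Together with~\cite{O26a}, this settles the $k$-partite problem in the absence of density conditions.

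Dense instances were considered for graphs in~\cite{KZ97,II05}, for hypergraphs in~\cite{CKSV10}, and for balanced $k$-partite hypergraphs in~\cite{CKSV11}. For $k$-partite hypergraphs of edge density $\eps$, Karpinski, Schmied and Viehmann~\cite{KSV11} obtained the upper bound and the UGC-based lower bound
\begin{equation}\label{eq:old}
\frac{k}{2+(k-2)\eps}\qquad\text{and}\qquad\frac{k+(k-2)\eps}{2+2(k-2)\eps},
\end{equation}
respectively. For large $k$ these tend to $1/\eps$ and $(1+\eps)/(2\eps)$. The two bounds would meet under an additional hardness conjecture formulated in~\cite{KSV11}. That conjecture prescribes the cover sizes relative to the size of a vertex class, so it asks for more than hardness of the ratio $k/2$.

Here we prove the conjecture. We also strengthen the algorithm of~\cite{KSV11} so that it exploits all minimum degree conditions at once, and we show that the resulting ratio is optimal for each fixed system of such conditions unless $P=NP$.

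\section{Definitions and Notations}
We write $[k]=\{1,\dots,k\}$ and regard $k\ge3$ as a constant. A \emph{$k$-partite hypergraph} $H=(V_1,\dots,V_k,E)$ has disjoint nonempty classes $V_i$, and each edge consists of one vertex from every class. The classes are part of the input, and those of an input hypergraph are numbered so that $V_k$ is a smallest one. We call $H$ \emph{balanced} if all classes have the same size. We put $\Pi=\prod_i|V_i|$ and $\dens(H)=|E|/\Pi$.

The minimum size of a vertex cover is $\tau(H)$; note that $\tau(H)\le|V_k|$. Deleting a vertex set $S$ and the edges it meets gives $H-S$. For $\eta\in(0,1)$, let $\tau_\eta(H)$ be the minimum size of a set $S$ such that $H-S$ has at most $\eta\Pi$ edges.

For $I\subseteq[k]$, an \emph{$I$-transversal} consists of one vertex from each $V_i$ with $i\in I$. For $I\ne[k]$, the \emph{link} $H(T)$ of an $I$-transversal $T$ has the full classes $V_i$, $i\notin I$, and the edges $e\setminus T$ with $T\subseteq e\in E$.

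A \emph{profile} is a family $\beps=(\eps_I)_{I\subsetneq[k]}$ of numbers in $[0,1]$. We call $H$ \emph{$\beps$-dense} if $\dens(H(T))\ge\eps_I$ for every $I\subsetneq[k]$ and every $I$-transversal $T$. Three special cases have names; in each of them the unspecified entries are $0$, and $\ell\in[k-1]$.
\begin{itemize}
\item \emph{$\eps$-dense}: $\eps_\emptyset=\eps$.
\item \emph{$\ell$-wise $\eps$-dense}: $\eps_I=\eps$ for some $I$ of size $\ell$.
\item \emph{fully $\ell$-wise $\eps$-dense}: $\eps_I=\eps$ for all $I$ of size $\ell$.
\end{itemize}
The first two are the notions of~\cite{KSV11}. The third is the usual minimum $\ell$-degree condition for partite hypergraphs.

A vector $s\in[0,1]^k$ is \emph{feasible} for $\beps$ if
\begin{equation}\label{eq:feasible}
\prod_{i\notin I}(1-s_i)\le1-\eps_I\qquad\text{for all }I\subsetneq[k].
\end{equation}
Finally, we set
\[
\sigma(\beps)=\min\Big\{1,\ \min_{s\text{ feasible}}\sum_{i}s_i\Big\}
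\qquad\text{and}\qquad
\rho_k(\theta)=\frac{k}{2+(k-2)\theta}.
\]

\section{Our Results}
For every fixed profile $\beps$, the approximation threshold on $\beps$-dense hypergraphs is
\[
\rho_k(\sigma(\beps))=\frac{k}{2+(k-2)\sigma(\beps)}.
\]
This ratio is achieved in polynomial time (Theorem~\ref{thm:alg}). If $\sigma(\beps)=1$, the problem is thus solved exactly. Otherwise every smaller constant ratio is NP-hard, even for balanced inputs (Theorem~\ref{thm:hard}).

For $\eps$-dense and for $\ell$-wise $\eps$-dense hypergraphs we have $\sigma=\eps$, which closes the gap in~\eqref{eq:old}. For fully $\ell$-wise $\eps$-dense hypergraphs,
\[
\sigma=\min\Big\{1,\ k\big(1-(1-\eps)^{1/(k-\ell)}\big)\Big\}\ \ge\ \min\Big\{1,\frac{k\eps}{k-\ell}\Big\}.
\]
For $0<\eps<1$ this beats the ratio $\rho_k(\eps)$ of~\cite{KSV11}, and also the ratio $\rho_k(1-(1-\eps)^{1/(k-\ell)})$ of~\cite{CKSV11}. For example, with $k=3$, $\ell=1$ and $\eps=1/2$ the ratio drops from $1.2$ to less than $1.043$.

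The algorithm also improves on~\cite{KSV11} for individual $\eps$-dense inputs. For any fixed $\eta>0$, its guarantee is strictly better than $\rho_k(\eps)$ unless some set of at most $\eps|V_k|$ vertices meets all but $\eta\Pi$ edges.

The lower bound rests on Conjecture~1 of~\cite{KSV11}, which we prove with NP-hardness in place of UGC-hardness (Theorem~\ref{thm:conj}). Our reduction starts from Label Cover and does not use the UGC or its proof.

\section{Approximation Algorithm}
This section proves the upper bound.

\begin{theorem}\label{thm:alg}
Fix $k\ge3$ and $\eta\in(0,1)$. There is a deterministic polynomial time algorithm for Vertex Cover on $k$-partite hypergraphs with the following property. For every profile $\beps$ and every $\beps$-dense input $H$, its approximation ratio is at most
\[
\frac{k}{2+(k-2)\theta},\qquad\text{where}\quad\theta=\max\Big\{\sigma(\beps),\ \frac{\tau_\eta(H)}{|V_k|}\Big\}.
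\]
\end{theorem}

As in~\cite{KSV11}, we list candidates for a large part of an optimal cover and complete each of them with Lov\'asz's algorithm. The procedure $\Extract$ in Figure~\ref{fig:extract} is essentially the one of~\cite{KSV11}. We analyze it class by class, which allows the sets extracted from different links to be combined. Passing to the link of a set that avoids the cover is an idea from~\cite{CKSV10}, and repeated extraction appears in~\cite{II05,CKSV10}.

\begin{figure}[ht]
\noindent\fbox{\begin{minipage}{0.96\textwidth}\small
\textbf{Procedure $\Extract(G)$}\\[.5ex]
Input: an $r$-partite hypergraph $G$ with classes $W_1,\dots,W_r$ of any sizes, $1\le r\le k$
\begin{enumerate}
\item If $r=1$, return the single set $\bigcup_{e\in E(G)}e$.
\item Sort $W_r$ as $v_1,\dots,v_p$ by nonincreasing degree.
\item Return all sets $\{v_1,\dots,v_{u-1}\}\cup S'$ with $u\in[p]$ and $S'\in\Extract(G(\{v_u\}))$.
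\end{enumerate}
\textbf{Procedure $\Collect(H)$}
\begin{enumerate}
\item Let $R'$ consist of all unions $\bigcup_{I\subsetneq[k]}S_I$, where each $S_I$ belongs to $\Extract(H(T_I))$ for some $I$-transversal $T_I$.
\item Let $R_0=\{\emptyset\}$. For $j=1,\dots,\lceil1/\eta\rceil$, let $R_j$ consist of all $S\cup S'$ with $S\in R_{j-1}$, $|S|<|V_k|$ and $S'\in\Extract(H-S)$.
\item Return the sets of $R'\cup\bigcup_jR_j$ that have fewer than $|V_k|$ elements.
\end{enumerate}
\end{minipage}}
\caption{Procedures $\Extract$ and $\Collect$}\label{fig:extract}
\end{figure}

$\Extract$ returns at most $\prod_i|W_i|$ sets. Since $k$ and $\eta$ are constants, both procedures run in polynomial time.

\begin{lemma}\label{lem:extract}
Suppose that $C$ meets every edge of $G$ and contains none of the classes $W_i$. Then some $S\in\Extract(G)$ satisfies $S\subseteq C$ and
\[
\prod_{i\in[r]}\Big(1-\frac{|S\cap W_i|}{|W_i|}\Big)\le1-\dens(G).
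\]
\end{lemma}
\begin{proof}
We use induction on $r$. For $r=1$ the returned set lies in $C$, and equality holds.

For $r>1$, let $v_u$ be the first vertex of the sorted class $W_r$ outside $C$, and put $G'=G(\{v_u\})$. Then $C$ meets every edge of $G'$. Let $S'\subseteq C$ be the set given by the induction hypothesis for $G'$. Each of $v_u,\dots,v_p$ has a link of density at most $\dens(G')$. Counting the non-edges through these vertices gives
\[
1-\dens(G)\ge\Big(1-\frac{u-1}{p}\Big)\big(1-\dens(G')\big).
\]
So $S=\{v_1,\dots,v_{u-1}\}\cup S'$ has both properties.
\end{proof}

\begin{lemma}\label{lem:collect}
Let $H$ be $\beps$-dense, and let $C$ be a vertex cover with $|C|<|V_k|$. Then some $S\in\Collect(H)$ satisfies $S\subseteq C$ and $|S|\ge\max\{\sigma(\beps)|V_k|,\tau_\eta(H)\}$.
\end{lemma}
\begin{proof}
It suffices to find one set for each of the two bounds. Note that $C$ contains no class.

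For each $I\subsetneq[k]$, choose an $I$-transversal $T_I$ disjoint from $C$. Then $C$ meets every edge of $H(T_I)$, and this link has density at least $\eps_I$. Let $S_I\subseteq C$ be the set given by Lemma~\ref{lem:extract}, and put $S=\bigcup_IS_I\in R'$. Since $S\supseteq S_I$ for every $I$, the numbers $s_i=|S\cap V_i|/|V_i|$ satisfy all inequalities~\eqref{eq:feasible}. Hence
\[
|S|=\sum_is_i|V_i|\ge\sigma(\beps)|V_k|.
\]

For the second bound, suppose that $S\in R_{j-1}$, $S\subseteq C$, and $H-S$ has more than $\eta\Pi$ edges. Lemma~\ref{lem:extract}, applied to $H-S$ and $C\setminus S$, gives $S'\subseteq C\setminus S$ with
\[
\prod_i|V_i\setminus(S\cup S')|<\prod_i|V_i\setminus S|-\eta\Pi.
\]
Thus $S'$ meets more than $\eta\Pi$ of the $[k]$-transversals. One vertex lies in at most $\Pi/|V_k|$ of them, so $|S'|>\eta|V_k|$. Starting from $S=\emptyset$, this step cannot be taken $\lceil1/\eta\rceil$ times, because $|C|<|V_k|$. We therefore reach a set $S\subseteq C$ in some $R_j$ for which $H-S$ has at most $\eta\Pi$ edges. It has size at least $\tau_\eta(H)$.
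\end{proof}

\begin{corollary}\label{cor:size}
Every $\beps$-dense hypergraph satisfies $\tau(H)\ge\sigma(\beps)|V_k|$.
\end{corollary}

The next construction extends the padding used in~\cite{KSV11}. With an edgeless $H_0$, it shows that Corollary~\ref{cor:size} is tight up to an additive term $k$. We use it again in Section~\ref{sec:hard}.

\begin{lemma}\label{lem:pad}
Let $s$ be feasible for $\beps$, let $H_0$ be balanced with classes of size $m$, and let $n$ be an integer with $n\ge m+\lceil s_in\rceil$ for all $i$. Enlarge each class of $H_0$ to size $n$, mark $\lceil s_in\rceil$ of the new vertices in class $i$, and add as edges all $[k]$-transversals that contain a marked vertex. The resulting hypergraph $H$ is $\beps$-dense, and
\[
\tau(H)=\min\Big\{n,\ \tau(H_0)+\sum_i\lceil s_in\rceil\Big\}.
\]
\end{lemma}
\begin{proof}
The link of any $I$-transversal has density at least $1-\prod_{i\notin I}(1-s_i)\ge\eps_I$. A whole class is a cover, and so is a cover of $H_0$ together with the marked vertices. Conversely, a cover of size less than $n$ misses a vertex in every class. It must then contain all marked vertices, in addition to a cover of $H_0$.
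\end{proof}

\begin{figure}[ht]
\noindent\fbox{\begin{minipage}{0.96\textwidth}\small
\textbf{Algorithm $\Approx(H)$}
\begin{enumerate}
\item For each $S\in\Collect(H)$, compute a $\frac k2$-approximate vertex cover $C_S$ of $H-S$ with the algorithm of Lov\'asz~\cite{L75}.
\item Return a smallest set among $V_k$ and the sets $S\cup C_S$.
\end{enumerate}
\end{minipage}}
\caption{Algorithm $\Approx$}\label{fig:approx}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $a\le|V_k|$ be the size of the cover returned by the algorithm in Figure~\ref{fig:approx}. If $\tau(H)=|V_k|$, this cover is optimal, and $\rho_k(\theta)\ge1$ because $\theta\le1$. Otherwise, Lemma~\ref{lem:collect} gives a subset $S\in\Collect(H)$ of an optimal cover with $|S|\ge\theta|V_k|\ge\theta a$. Since $\tau(H-S)=\tau(H)-|S|$, we get
\[
a\le|S|+\frac k2\big(\tau(H)-|S|\big)\le\frac k2\,\tau(H)-\frac{k-2}2\,\theta a.
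\]
Solving for $a$ gives $a\le\rho_k(\theta)\tau(H)$.
\end{proof}

We end the section by evaluating $\sigma$ for the three special cases.

\begin{lemma}\label{lem:sigma}
If $\eps_I=\eps$ for one set $I$ and all other entries are $0$, then $\sigma(\beps)=\eps$. For the fully $\ell$-wise profile with $\ell\in[k-1]$, we have $\sigma(\beps)=\min\{1,k(1-(1-\eps)^{1/(k-\ell)})\}$.
\end{lemma}
\begin{proof}
In the first case, every feasible $s$ has $\sum_is_i\ge1-\prod_{i\notin I}(1-s_i)\ge\eps$. Equality is attained by putting $\eps$ on one coordinate outside $I$.

In the second case, the constant vector with entries $1-(1-\eps)^{1/(k-\ell)}$ is feasible. Conversely, let $s$ be feasible with $s_1\ge\dots\ge s_k$ and $y=\sum_is_i<1$. By~\eqref{eq:feasible} for $I=[\ell]$, it suffices to show
\begin{equation}\label{eq:prod}
\prod_{i>\ell}(1-s_i)\ge(1-y/k)^{k-\ell}.
\end{equation}
This is clear if $a:=s_{\ell+1}\le y/k$, so assume $a>y/k$. Convexity of $-\ln(1-x)$ on $[0,a]$ and the bound $\sum_{i>\ell}s_i\le y-\ell a$ give
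\[
-\sum_{i>\ell}\ln(1-s_i)\le\psi(a):=(y-\ell a)\,\frac{-\ln(1-a)}{a}
=y+\sum_{j\ge1}\Big(\frac y{j+1}-\frac\ell j\Big)a^j.
\]
The coefficients in the last sum are negative. Hence $\psi(a)\le\psi(y/k)=-(k-\ell)\ln(1-y/k)$, which proves~\eqref{eq:prod}.
\end{proof}

\section{Inapproximability Results}\label{sec:hard}
We now show that the ratio $\rho_k(\sigma(\beps))$ cannot be lowered.

\begin{theorem}\label{thm:hard}
Fix $k\ge3$, a profile $\beps$ with $\sigma(\beps)<1$, and $\delta>0$. Unless $P=NP$, no polynomial time algorithm approximates Vertex Cover on balanced $\beps$-dense $k$-partite hypergraphs within $\rho_k(\sigma(\beps))-\delta$.
\end{theorem}

The main step converts an integrality gap into NP-hardness while preserving the weight of each class. For a hypergraph $G$ with nonnegative vertex weights $w$, let $\tau(G,w)$ be the minimum weight of a vertex cover. A \emph{fractional cover} assigns values $x_v\in[0,1]$ to the vertices so that $\sum_{v\in e}x_v\ge1$ for every edge $e$.

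\begin{theorem}\label{thm:transfer}
Fix $\delta>0$, a $k$-partite hypergraph $G$ with classes $U_1,\dots,U_k$, nonnegative weights $w$ with $w(U_i)=1$ for all $i$, and a fractional cover $x$ of $G$. Given a balanced $k$-partite hypergraph $H$ with classes of size $m$, it is NP-hard to distinguish
\[
\tau(H)\le\Big(\sum_vw_vx_v+\delta\Big)m\qquad\text{from}\qquad\tau(H)\ge\big(\tau(G,w)-\delta\big)m.
\]
\end{theorem}

Under the UGC, conversions of this kind are due to Kumar et al.~\cite{KMTV11}; see also~\cite{GSS15}. Our direct proof builds on the reduction for graphs in~\cite{O26b}. From there we take the positions with one constraint per pair, the random additive weights and their norm, the passage from a cover to a Lipschitz function, and the decoding of large derivatives into lists. Lemma~\ref{lem:var} is a variant of that soundness analysis, proved here with martingale differences. To realize an arbitrary fractional cover, we use weights in the complex plane, sectors of prescribed angles, and an implication order on tests.

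\subsection{A Variance Bound}
A \emph{Label Cover} instance has disjoint sets $X$ and $Y$ of variables, an alphabet $\Sigma$, and a list of constraints. A constraint has a left endpoint in $X$, a right endpoint in $Y$, and a map $\phi:\Sigma\to\Sigma$. A labeling of the variables satisfies it if $\phi$ sends the left label to the right label. The \emph{value} is the largest fraction of constraints satisfied by one labeling.

\begin{theorem}[\cite{AS98,ALMSS98,R98}]\label{thm:lc}
For every $\gamma>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $\gamma$.
\end{theorem}

Fix an instance and a number $d$ of \emph{positions}. A \emph{seed} $c$ assigns a constraint $c_{jj'}$, with map $\phi_{jj'}$, to each pair $1\le j<j'\le d$. Position $j$ receives the left endpoint of this constraint, and position $j'$ receives the right endpoint. The $d-1$ variables received by a position, indexed by the other positions, form its \emph{question}. Two seeds \emph{agree outside} $K\subseteq[d]$ if they give the same question to every position not in $K$. Random seeds are uniform, so their constraints are independent.

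Let $\Lambda_j=\Sigma^{[d]\setminus\{j\}}$ and $\Omega=\prod_j\Lambda_j$. For a seed $c$, the set of \emph{consistent answers} is
\[
\Omega_c=\{\alpha\in\Omega:\ \phi_{jj'}(\alpha_j(j'))=\alpha_{j'}(j)\text{ for all }j<j'\}.
\]
It is nonempty, since different pairs involve different entries of $\alpha$. Let $B=\{(j,a):j\in[d],\ a\in\Lambda_j\}$, and call the coordinates with first entry $j$ \emph{block} $j$. For $z\in\mathbb C^B$ put
\[
z(\alpha)=\sum_{j\in[d]}z_{j,\alpha_j},\qquad\|z\|_c=\max_{\alpha\in\Omega_c}|z(\alpha)|.
\]
A family of functions $F_c:\mathbb C^B\to\mathbb R$, one for each seed, is \emph{admissible} if it has these two properties.
\begin{enumerate}
\item[(F1)] $|F_c(z)-F_c(z')|\le\|z-z'\|_c$ for all $c,z,z'$.
\item[(F2)] If $z$ vanishes on the blocks in $K$, and $c,c'$ agree outside $K$, then $F_c(z)=F_{c'}(z)$.
\end{enumerate}
From now on, $\xi\in\mathbb C^B$ has entries $\xi_b=e^{\mathrm i\omega_b}$, where the angles $\omega_b$ are uniform and independent of each other and of the seed.

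\begin{lemma}\label{lem:var}
Let $h\ge2$ be an integer and $d\ge h^4+h$. If the instance has value at most $h^{-9}$, then every admissible family satisfies
\[
\Ex_c\Var_\xi F_c(\xi)\le\frac{42\,d}{h}.
\]
\end{lemma}

The idea is to look at $h$ random positions. Erasing the weights of $h-1$ of them hardly changes the contribution of the remaining one to the variance. It also hides their questions, so Label Cover soundness applies to what is left.

\begin{proof}
For $K\subseteq[d]$, let $\xi^K$ be $\xi$ with the blocks in $K$ set to zero. Put $f_c^K(\omega)=F_c(\xi^K)$ and $f_c=f_c^\emptyset$. By (F1), these are Lipschitz functions on a torus, hence differentiable almost everywhere, and $|f_c-f_c^K|\le|K|$. We write $\partial_b$ for the derivative in $\omega_b$, and set it to $0$ where it does not exist.

\medskip\noindent\emph{Step 1: derivatives and martingale differences.}
Let $g=f_c^K$. Call $Z\subseteq B$ \emph{thin} if every $\alpha\in\Omega_c$ has $(j,\alpha_j)\in Z$ for at most one $j$. Each block is thin. Moving all angles in a thin set by at most $\lambda$ changes $g$ by at most $\lambda$, by (F1). Choose the directions of these moves according to the signs of the derivatives. This shows that at every point of differentiability,
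\begin{equation}\label{eq:thin}
\sum_{b\in Z}|\partial_bg|\le1\qquad\text{for all thin }Z.
\end{equation}

Order $B$ block by block, and define
\[
D_bg=\Ex[g\mid\omega_{\le b}]-\Ex[g\mid\omega_{<b}],\qquad P_jg=\sum_{a\in\Lambda_j}D_{j,a}g.
\]
Here and below, conditional expectations are integrals over the remaining angles. Martingale differences with different indices are orthogonal in $L^2$, so $\Var g=\sum_j\|P_jg\|^2$. Changing one block changes $g$ by at most $2$, so $|P_jg|\le2$. The oscillation of a Lipschitz function on a circle of length $2\pi$ is at most half the integral of its absolute derivative. Applying this in $\omega_b$ and averaging over the later angles gives
\begin{equation}\label{eq:diff}
|D_bg|\le\pi\,\Ex\big[\,|\partial_bg|\ \big|\ \omega_{<b}\big].
\end{equation}

\medskip\noindent\emph{Step 2: erasing blocks.}
Choose a random seed $c$, a uniform $h$-element set $J\subseteq[d]$, and a uniform $j\in J$. Write $f=f_c$ and $g_j=f_c^{J\setminus\{j\}}$. Given $c$ and $K=J\setminus\{j\}$, the index $j$ is uniform among the $d-h+1$ positions outside $K$. Moreover, $\sum_{j'}\|P_{j'}(f-f_c^K)\|^2\le\|f-f_c^K\|^2\le h^2$. Therefore
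\[
\Ex\|P_j(f-g_j)\|^2\le\frac{h^2}{d-h+1}\le\frac1{h^2}.
\]
Since $j$ is uniform in $[d]$ and $\|P_jf\|\le2$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:erase}
\frac1d\,\Ex_c\Var f=\Ex\|P_jf\|^2\le\Ex\langle P_jf,P_jg_j\rangle+\frac2h.
\end{equation}
For $j\in J$ and $b=(j,a)$, put $q_b=\Ex[\,|\partial_bg_j|\mid\omega_{<b}]\in[0,1]$. By orthogonality, $\langle P_jf,P_jg_j\rangle=\sum_a\langle D_{j,a}f,D_{j,a}g_j\rangle$. We apply~\eqref{eq:diff} to both factors and use that $q_b$ depends on $\omega$ only through $\omega_{<b}$. This gives
\begin{equation}\label{eq:W}
\Ex\langle P_jf,P_jg_j\rangle\le\frac{\pi^2}h\,\Ex_{c,J,\omega}W,
\qquad W=\sum_{j\in J}\sum_{a\in\Lambda_j}|\partial_{j,a}f|\,q_{j,a}.
\end{equation}

\medskip\noindent\emph{Step 3: lists.}
For $j\in J$, let $L_j=\{a\in\Lambda_j:q_{j,a}>1/h\}$. By~\eqref{eq:thin} for block $j$, we have $\Ex_\omega\sum_aq_{j,a}\le1$, and so $\Ex_\omega|L_j|\le h$. Call a list \emph{short} if it has at most $h^3$ elements. By Markov's inequality, all $h$ lists are short with probability at least $1-1/h$.

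Say that $j<j'$ in $J$ \emph{match} if $\phi_{jj'}(a(j'))=a'(j)$ for some $a\in L_j$ and $a'\in L_{j'}$. Fix $J$, such a pair of positions, the angles $\omega$, and all constraints of the seed except $c_{jj'}$. The constraint $c_{jj'}$ affects only the questions of $j$ and $j'$. By (F2), the function $g_j$ does not depend on the question of $j'$. Hence $L_j$ is determined by the left endpoint of $c_{jj'}$. In the same way, $L_{j'}$ is determined by its right endpoint.

Label each left variable whose list $L_j$ is short and nonempty by $a(j')$, for a uniform $a\in L_j$. Independently, label each right variable whose list $L_{j'}$ is short and nonempty by $a'(j)$, for a uniform $a'\in L_{j'}$. Label the other variables arbitrarily. Any constraint $c_{jj'}$ that produces short lists and a match is satisfied with probability at least $h^{-6}$. Such constraints therefore form a fraction of at most $h^6\cdot h^{-9}$. Summing over fewer than $h^2$ pairs and adding the probability of a long list, we find that some pair matches with probability at most $2/h$.

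By~\eqref{eq:thin}, each block contributes at most $1$ to $W$, and its terms with $a\notin L_j$ contribute at most $1/h$. So $W\le h$ almost surely. If no pair matches, then $\{(j,a):j\in J,\ a\in L_j\}$ is thin, and $W\le h\cdot\frac1h+1=2$. Thus $\Ex W\le4$. Now~\eqref{eq:erase} and~\eqref{eq:W} give $\Ex_c\Var f\le(4\pi^2+2)d/h\le42d/h$.
\end{proof}

\subsection{NP-Hardness from Integrality Gaps}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
\emph{Constants.}
For each vertex $v$ of $G$, consider the closed sector
\[
\Gamma_v=\{re^{\mathrm i\varphi}:r\ge0,\ 0\le\varphi\le2\pi x_v\}.
\]
A standard complex Gaussian $N$ lies in $\Gamma_v$ with probability $x_v$. So we can choose $\beta>0$ with $\Pr[\dist(N,\Gamma_v)\le\beta]<x_v+\delta/(2k)$ for all $v$. Next choose $h\ge2$ with $42k^2/(\beta^2h)\le\delta/2$. By the central limit theorem, there is $d\ge h^4+h$ such that, with $t=\beta\sqrt d$,
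\begin{equation}\label{eq:clt}
\Pr_\xi[\dist(\xi(\alpha),\Gamma_v)\le t]\le x_v+\frac\delta{2k}
\qquad\text{for all $v$ and all }\alpha\in\Omega.
\end{equation}
Indeed, $\xi(\alpha)$ is a sum of $d$ independent uniform points of the unit circle, whatever the alphabet is. Take $\Sigma$ from Theorem~\ref{thm:lc} with $\gamma=h^{-9}$.

For $z\in\mathbb C^B$ and $r\ge0$, put
\[
A_v(z,r)=\{\alpha\in\Omega:\dist(z(\alpha),\Gamma_v)\le r\}.
\]
For $A\subseteq\Omega$, let $\mu_v(A)=\Pr_\xi[A_v(\xi,t)=A]$. For each $i$, the numbers $w_v\mu_v(A)$ with $v\in U_i$ sum to $1$. By rational approximation there are integers $M\ge1$ and $M_{v,A}\ge0$ with
\begin{equation}\label{eq:round}
\sum_{v\in U_i}\sum_AM_{v,A}=M\quad(i\in[k]),\qquad
\sum_{v,A}\Big|\frac{M_{v,A}}M-w_v\mu_v(A)\Big|\le\frac\delta2.
\end{equation}
This finite table does not depend on the Label Cover instance, and it is built into the reduction.

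\medskip\noindent\emph{Construction.}
A \emph{test} is a pair $(c,A)$ of a seed and a set $A\subseteq\Omega$. Let $\preceq$ be the smallest reflexive and transitive relation on tests that obeys the following rules.
\begin{enumerate}
\item[(R1)] $(c,A)\preceq(c,A')$ whenever $A\cap\Omega_c\subseteq A'$.
\item[(R2)] $(c,A)\preceq(c',A)$ whenever, for some $K$, the seeds $c,c'$ agree outside $K$ and membership in $A$ does not depend on the components $\alpha_j$ with $j\in K$.
\end{enumerate}
For every $v\in U_i$ and every test $(c,A)$, the class $V_i$ of $H$ gets $M_{v,A}$ vertices that have \emph{type} $v$ and \emph{carry} this test. All classes have the same size $m$, namely $M$ times the number of seeds. Vertices $y_1\in V_1,\dots,y_k\in V_k$ form an edge if both of the following hold:
\begin{itemize}
\item their types form an edge of $G$;
\item there are a seed $c$ and sets $A_1,\dots,A_k$ with union $\Omega$ such that, for each $i$, the vertex $y_i$ carries a test $\succeq(c,A_i)$.
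\end{itemize}
There are polynomially many tests, so $\preceq$ and $H$ can be computed in polynomial time.

We shall count vertices as follows. Given a set $\mathcal T_v$ of tests for each $v$, let $\nu$ be the total number of vertices that have some type $v$ and carry a test in $\mathcal T_v$. By~\eqref{eq:round},
\begin{equation}\label{eq:count}
\Big|\frac\nu m-\sum_vw_v\Pr_{c,\xi}\big[(c,A_v(\xi,t))\in\mathcal T_v\big]\Big|\le\frac\delta2.
\end{equation}

\medskip\noindent\emph{Completeness.}
Fix a labeling that satisfies all constraints. For each seed $c$, the labels of the variables in the questions form an answer $\alpha^c\in\Omega_c$. Call $(c,A)$ \emph{true} if $\alpha^c\in A$. Both (R1) and (R2) lead from true tests to true tests. If $A_1\cup\dots\cup A_k=\Omega$, then one of the tests $(c,A_i)$ is true. So the vertices that carry true tests form a cover. By~\eqref{eq:clt}, \eqref{eq:count} and $\sum_vw_v=k$, its size is at most $(\sum_vw_vx_v+\delta)m$.

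\medskip\noindent\emph{Soundness.}
Suppose that the value is at most $h^{-9}$, and let $C$ be a vertex cover of $H$. Let $\mathcal D_v$ be the set of tests that are $\preceq$ a test carried by some vertex of type $v$ outside $C$. This set is closed downwards under $\preceq$. Define
\[
F_{v,c}(z)=\sup\Big(\{0\}\cup\big\{r\in[0,t]:(c,A_v(z,r))\in\mathcal D_v\big\}\Big).
\]

For each $v$ this family is admissible. To see (F1), let $\lambda=\|z-z'\|_c$ and $r\ge\lambda$. Then $A_v(z',r-\lambda)\cap\Omega_c\subseteq A_v(z,r)$. By (R1), if $(c,A_v(z,r))$ lies in $\mathcal D_v$, then so does $(c,A_v(z',r-\lambda))$. Hence $F_{v,c}(z')\ge F_{v,c}(z)-\lambda$, and (F1) follows by symmetry. If $z$ vanishes on the blocks in $K$, then membership in $A_v(z,r)$ does not depend on the components in $K$. So (R2), used in both directions, gives (F2).

We claim that for every seed $c$ the set
\[
C_c=\{v:\Pr_\xi[F_{v,c}(\xi)=0]\ge1/k\}
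\]
is a vertex cover of $G$. Take an edge $\{v_1,\dots,v_k\}$ with $v_i\in U_i$. Since $\sum_ix_{v_i}\ge1$, the sectors can be rotated so that together they cover the plane. That is, there are $\zeta_1,\dots,\zeta_k$ of modulus $1$ with $\bigcup_i\zeta_i^{-1}\Gamma_{v_i}=\mathbb C$. Consequently $\bigcup_iA_{v_i}(\zeta_iz,r_i)=\Omega$ for all $z$ and all $r_1,\dots,r_k\ge0$.

Suppose that $F_{v_i,c}(\zeta_iz)>0$ for all $i$. Then there are radii $r_i$ with $(c,A_{v_i}(\zeta_iz,r_i))\in\mathcal D_{v_i}$. The vertices outside $C$ that witness these $k$ memberships form an edge of $H$, a contradiction. So for every $z$, one of the values $F_{v_i,c}(\zeta_iz)$ is $0$. Each $\zeta_i\xi$ has the same distribution as $\xi$. Hence $\sum_i\Pr_\xi[F_{v_i,c}(\xi)=0]\ge1$, which proves the claim.

A real random variable $F$ satisfies $\Var F\ge t^2\Pr[F=0]\Pr[F=t]$. For $v\in C_c$ we therefore have
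\[
\Pr_\xi\big[(c,A_v(\xi,t))\in\mathcal D_v\big]\le\Pr_\xi[F_{v,c}(\xi)=t]\le\frac k{t^2}\Var_\xi F_{v,c}(\xi).
\]
Every vertex of type $v$ whose test is not in $\mathcal D_v$ belongs to $C$. Applying~\eqref{eq:count} to the complements of the sets $\mathcal D_v$, and then Lemma~\ref{lem:var}, we obtain
\begin{align*}
\frac{|C|}m&\ge\Ex_c\,w(C_c)-\frac k{t^2}\sum_vw_v\,\Ex_c\Var_\xi F_{v,c}(\xi)-\frac\delta2\\
&\ge\tau(G,w)-\frac{42k^2}{\beta^2h}-\frac\delta2\ \ge\ \tau(G,w)-\delta.\qedhere
\end{align*}
\end{proof}

\subsection{Balanced and Dense Instances}
Since a balanced hypergraph with classes of size $m$ has $km$ vertices, the next theorem contains Conjecture~1 of~\cite{KSV11}.

\begin{theorem}\label{thm:conj}
Fix $k\ge3$ and $\delta>0$. Given a balanced $k$-partite hypergraph $H$ with classes of size $m$, it is NP-hard to distinguish
\[
\tau(H)\le\Big(\frac2k+\delta\Big)m\qquad\text{from}\qquad\tau(H)\ge(1-\delta)m.
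\]
\end{theorem}
\begin{proof}
We use a weighted form of the gap instance of~\cite{AHK96}. The vertices of LP value $0$ receive exactly the weight that makes a whole class an optimal cover. For an integer $r\ge1$, let $U_i=\{(i,j):0\le j\le2r\}$ and
\[
x_{(i,j)}=\frac j{kr},\qquad w_{(i,0)}=1-\frac2k,\qquad w_{(i,j)}=\frac1{kr}\quad(j\ge1).
\]
The edges of $G$ are the sets $\{(1,j_1),\dots,(k,j_k)\}$ with $\sum_ij_i\ge kr$. Then $w(U_i)=1$ for all $i$, the vector $x$ is a fractional cover, and
\[
\sum_vw_vx_v=k\cdot\frac{r(2r+1)}{(kr)^2}=\frac2k+\frac1{kr}.
\]
A cover that contains a class has weight at least $1$. For any other cover, let $(i,j_i)$ be the vertex of $U_i$ with largest second entry that it omits. Then $\sum_ij_i<kr$. The cover thus contains at least $\sum_i(2r-j_i)>kr$ vertices of weight $1/(kr)$. Hence $\tau(G,w)=1$. Now choose $r\ge2/(k\delta)$ and apply Theorem~\ref{thm:transfer} with $\delta/2$.
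\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Increasing the entries of a feasible vector keeps it feasible. So there is a rational feasible $s$ whose sum $\sigma'<1$ is as close to $\sigma(\beps)$ as we wish. Let $H_0$ be an instance from Theorem~\ref{thm:conj}, with error $\delta'$ and classes of size $m$. By taking disjoint copies, we may assume that $m$ exceeds any given constant.

Put $n=\lceil(m+1)/(1-\sigma')\rceil$. Then $m+\lceil s_in\rceil\le m+1+\sigma'n\le n$ for all $i$. Lemma~\ref{lem:pad} thus yields, in polynomial time, a balanced $\beps$-dense hypergraph $H$. As $m$ grows, $m/n$ tends to $1-\sigma'$ and $\sum_i\lceil s_in\rceil/n$ tends to $\sigma'$. For large $m$, the two cases of Theorem~\ref{thm:conj} therefore become
\[
\tau(H)\le\Big(\sigma'+\frac2k(1-\sigma')+2\delta'\Big)n
\qquad\text{and}\qquad
\tau(H)\ge(1-2\delta')n.
\]
When $\delta'\to0$ and $\sigma'\to\sigma(\beps)$, the quotient of the second bound by the first tends to $\rho_k(\sigma(\beps))$. For a suitable fixed choice of $s$ and $\delta'$, an algorithm with ratio $\rho_k(\sigma(\beps))-\delta$ would distinguish the two cases.
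\end{proof}

Theorems~\ref{thm:alg} and~\ref{thm:hard} and Lemma~\ref{lem:sigma} give the following.

\begin{corollary}
Fix $k\ge3$, $\ell\in[k-1]$ and $\eps\in(0,1)$, and assume $P\ne NP$. The smallest constant ratio achievable in polynomial time for Vertex Cover on $k$-partite hypergraphs is
\begin{itemize}
\item $\rho_k(\eps)$ for $\eps$-dense inputs and for $\ell$-wise $\eps$-dense inputs;
\item $\rho_k\big(\min\{1,k(1-(1-\eps)^{1/(k-\ell)})\}\big)$ for fully $\ell$-wise $\eps$-dense inputs.
\end{itemize}
\end{corollary}

\section{Further Research}
Our bounds concern constant $k$ and constant ratios. The exponent in the running time of $\Collect$ grows with $2^k$ and with $1/\eta$, and we do not know whether this is necessary. We also leave open how much can be gained over $\rho_k(\sigma(\beps))$ by terms that vanish as the number of vertices grows.

\end{document}
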